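# Maximum Likelihood Estimation for Small Noise Multiscale Diffusions without Ergodicity of the Fast Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider drift estimation for a $d$-dimensional diffusion with noise $\sqrt\epsilon$ and coefficients that oscillate with period $\delta$, when $\gamma=\epsilon/\delta$ tends to zero. The existing theory requires the fast deterministic flow to be uniquely ergodic, which excludes landscapes with wells. We make no dynamical assumption. The coefficients are bounded and Lipschitz, and the diffusion coefficient is nondegenerate and independent of the slow variable. Statements about the estimator also assume smoothness and identifiability in the parameter.

First, the invariant measure of the fast motion is Lipschitz in the drift, with constant of order $\gamma^{-(d+1)/2}\log(2/\gamma)$, however slowly that motion mixes. Consequently, averaging and local asymptotic normality hold if $\delta/\epsilon\le(\log 1/\delta)^{\kappa}$ with $\kappa<2/(d+1)$. Second, for purely periodic drifts, the studentized maximum likelihood estimator is asymptotically normal in the much larger range $\epsilon\gg\delta^{1+1/d}$. Both results are uniform over the class of coefficients, and in this uniform sense both exponents are optimal (the first one for averaging, in $d\ge2$). The second result fails for locally periodic drifts in $d\ge3$.

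## 1. Introduction

A particle in a rough energy landscape at low temperature stays for long stretches in one well. A record of its motion is often much shorter than the time needed to reach equilibrium. Likelihood inference, however, is usually justified by an ergodic theorem. We ask how much of it survives without one, in the model of Spiliopoulos and Chronopoulou [17]:

$$
dX_t=\Big[\frac\epsilon\delta\, b_\theta+c_\theta\Big]\Big(X_t,\frac{X_t}{\delta}\Big)dt+\sqrt\epsilon\,\sigma\Big(\frac{X_t}\delta\Big)dW_t,\qquad X_0=x_0\in\mathbb R^d. \tag{1.1}
$$

The coefficients are periodic in the fast variable $y=x/\delta$, the scales $\epsilon,\delta\downarrow0$ are known, and $\theta$ is estimated from a continuous record on $[0,T]$. Unlike [17], we do not let $\sigma$ depend on the slow variable.

On its own time scale, $X/\delta$ is a diffusion at temperature $\gamma=\epsilon/\delta$, observed for a time $T/\delta$. In Regimes 1 and 2 of [17], $\gamma$ stays away from zero. In Regime 3, where $\gamma\to0$, the relaxation time can be as large as $e^{c/\gamma}$. For that regime, [17, Condition 2.3] assumes that the flow $\dot z=c_\theta(x,z)$ has a unique invariant measure, Lipschitz in $(\theta,x)$. This fails whenever the flow has two rest points, and so for every periodic gradient field. Without this assumption, two questions arise.

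1. When can the fast variable be averaged, so that the path and the observed information are asymptotically deterministic?
2. When is the studentized maximum likelihood estimator (MLE) asymptotically normal, whether or not averaging holds?

For the first question one might expect the Arrhenius condition $\gamma\log(1/\delta)\to\infty$ to suffice. For $d\ge2$ it does not. We prove that averaging holds for all Lipschitz coefficients if

$$
\Lambda(\gamma):=\gamma^{-(d+1)/2}\log(2/\gamma)=o\big(\log(1/\delta)\big) \tag{1.2}
$$

(Theorem 4.2), and that for $d\ge 2$ this condition is optimal up to powers of $\log(1/\gamma)$ (Theorem 6.2). The main step is Theorem 4.1: the response of the invariant measure to a change of drift is at most of order $\Lambda(\gamma)$. A bound through the relaxation time would be exponential in $1/\gamma$.

For the second question, suppose that the drift is purely periodic, as for a particle in a tilted periodic potential. Under an identifiability condition, the studentized MLE is asymptotically normal and Wilks' theorem holds as soon as

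$$
\epsilon/\delta^{1+1/d}\to\infty \tag{1.3}
$$

(Theorem 5.1). An observation time $T/\delta\gg\gamma^{-d}$ is therefore enough, even when the relaxation time is exponential. The exponent in (1.3) is optimal in every dimension (Theorem 6.1). For $d\ge3$ the result does not extend to drifts that depend on the slow variable (Proposition 6.4).

Our positive results are uniform over a class of coefficients with a common Lipschitz bound, and optimality refers to this uniformity. The counterexamples depend on $\epsilon$, except the one in Theorem 6.1(ii).

Inference for multiscale diffusions whose fast motion keeps a nonvanishing noise is studied in [1, 8, 9, 16]. Limit theorems with simultaneous limits in scale and horizon are proved in dimension one in [5], and normal approximations that are uniform over geometrically ergodic chains in [11]. The closest work on averaging that we know is [3]. It describes the limit points of the slow variable when the fast motion is a gradient system with slowly vanishing noise. We have not found the thresholds (1.2) and (1.3), or the response bound, in the literature.

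Several of our tools are classical: the splitting of a Markov kernel [2, 14], the tree formula for stationary laws [7], and the convexity argument behind Tanaka's formula, which is also used in [5]. The insensitivity of a finite chain to small relative perturbations, whatever its mixing time, is known from [7, 15], and a related phenomenon appears in testing with finite memory [10]. This was our guide. It does not apply directly here, because the state space is continuous and the relative perturbations are unbounded.

Section 2 gives the assumptions, and Section 3 reduces the MLE to the score. Sections 4 and 5 answer the two questions. Section 6 contains the counterexamples. Two lemmas are proved in the Appendix.

## 2. Preliminaries, notation and assumptions

Throughout, $\delta=\delta(\epsilon)\to0$, $\delta\le\min(1,T)$ and $\gamma=\epsilon/\delta\le1$. We write $\beta_\theta=\gamma b_\theta+c_\theta$ and fix the true value $\theta_0\in\Theta$.

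**Condition 2.1.** There is a constant $K\ge1$ such that the following hold.

1. The set $\Theta\subset\mathbb R^p$ is bounded, open and convex. On $\bar\Theta\times\mathbb R^d\times\mathbb R^d$, the functions $\beta_\theta(x,y)$ and $\nabla_\theta\beta_\theta(x,y)$ are bounded by $K$, are $K$-Lipschitz in $(\theta,x,y)$, and have period one in each coordinate of $y$.
2. The $d\times d$ matrix $\sigma(y)$ is periodic, bounded by $K$ and $K$-Lipschitz, and $\sigma\sigma^T\ge K^{-1}\mathrm{Id}$.

The coefficients and $x_0$ may depend on $\epsilon$, but $K$, $T$ and $\Theta$ may not. Constants $C$ never depend on $\epsilon$ or $\delta$. For measures, $\|\cdot\|$ is the total variation norm.

The process $Y_s=X_{\delta s}/\delta$ has drift $\beta_{\theta_0}(\delta Y_s,Y_s)$ and diffusion coefficient $\sqrt\gamma\,\sigma(Y_s)$. Freezing the slow variable gives a diffusion on the torus $\mathbb T^d$ of the form

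$$
dY_s=\beta(Y_s)\,ds+\sqrt\gamma\,\sigma(Y_s)\,dW_s. \tag{2.1}
$$

We call $\beta$ *admissible* if it is bounded by $K$ and $K$-Lipschitz. Let $\varphi_s$ be its flow.

**Lemma 2.2.** *For admissible $\beta$ and $\tau\in[1/2,1]$, the transition density of (2.1) satisfies*
$$
p_\tau(y,y')\ge C^{-1}\gamma^{-d/2}\exp\{-C\operatorname{dist}(\varphi_\tau(y),y')^2/\gamma\},\qquad C=C(K,d).
$$

*Proof.* We use the following case of [13, Theorem 1.2(i) and Remark 1.3]. Let a time-dependent drift on $\mathbb R^d$ be Lipschitz in space and vanish at the origin. Let the diffusion coefficient be bounded, Lipschitz in space and uniformly elliptic. Then the solution started at $0$ has, at each time $\tau\in[1/2,1]$, a density at least $C^{-1}e^{-C|z|^2}$, where $C$ depends only on these bounds and $d$.

The process $\gamma^{-1/2}(Y_s-\varphi_s(y))$ has drift $\gamma^{-1/2}[\beta(\varphi_s(y)+\sqrt\gamma z)-\beta(\varphi_s(y))]$ and diffusion coefficient $\sigma(\varphi_s(y)+\sqrt\gamma z)$. These satisfy the hypotheses uniformly in $\gamma\le1$. ∎

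Divide $\mathbb T^d$ into $N=\lceil\gamma^{-1/2}\rceil^d$ equal cubes $\mathcal C_j$ with centres $y_j$. Let $\nu_j$ be the uniform law on $\mathcal C_j$, and put $E_j=\varphi_\tau^{-1}(\mathcal C_j)$. The sets $E_j$ partition the torus. By Lemma 2.2, there is $\rho=\rho(K,d)>0$ such that the time-$\tau$ kernel $P$ satisfies

$$
P(y,\cdot)\ge2\rho\,\nu_j\quad(y\in E_j),\qquad\qquad P(y,\cdot)\ge e^{-C/\gamma}\,\mathrm{Leb}\quad(y\in\mathbb T^d). \tag{2.2}
$$

In particular, (2.1) has a unique invariant probability measure.

## 3. Maximum likelihood estimation

With all integrands evaluated at $(X_t,X_t/\delta)$, the log-likelihood is
$$
\ell_\epsilon(\theta)=\frac1\epsilon\int_0^T(\sigma\sigma^T)^{-1}\beta_\theta\cdot dX_t-\frac1{2\epsilon}\int_0^T|\sigma^{-1}\beta_\theta|^2dt .
$$
We take its continuous version in $\theta$ and let $\hat\theta_\epsilon$ be a maximizer over $\bar\Theta$. Put $S_\theta=\sigma^{-1}\nabla_\theta\beta_\theta$ and
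$$
\Delta_\epsilon(\theta)=\int_0^TS_\theta^T\,dW_t,\qquad I_\epsilon(\theta)=\int_0^TS_\theta^TS_\theta\,dt,\qquad J_\epsilon(\theta)=\int_0^T|\sigma^{-1}(\beta_\theta-\beta_{\theta_0})|^2dt .
$$
The normalized score is $\Delta_\epsilon=\Delta_\epsilon(\theta_0)$, and the observed information is $I_\epsilon=I_\epsilon(\theta_0)$. The studentized MLE is
$$
\mathcal T_\epsilon=\epsilon^{-1/2}I_\epsilon(\hat\theta_\epsilon)^{1/2}(\hat\theta_\epsilon-\theta_0).
$$
Since there may be no limiting path, we state identifiability along the observed one.

**Condition 3.1.** With $j_\epsilon=\inf_{\theta\ne\theta_0}J_\epsilon(\theta)/|\theta-\theta_0|^2$, the variables $1/j_\epsilon$ are bounded in probability as $\epsilon\to0$.

This holds if $|\beta_\theta-\beta_{\theta_0}|\ge c|\theta-\theta_0|$ everywhere, for some $c>0$. An example is an unknown force in a periodic landscape, $\beta_\theta=\theta-\nabla Q(y)$. There $I_\epsilon=\int_0^T(\sigma\sigma^T)^{-1}dt$ depends in general on which wells are visited.

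**Lemma 3.2.** *Under Conditions 2.1 and 3.1, uniformly for $u$ in bounded sets,*
$$
\ell_\epsilon(\theta_0+\sqrt\epsilon u)-\ell_\epsilon(\theta_0)=u\cdot\Delta_\epsilon-\tfrac12u\cdot I_\epsilon u+o_P(1). \tag{3.1}
$$
*Moreover, $\epsilon^{-1/2}(\hat\theta_\epsilon-\theta_0)=I_\epsilon^{-1}\Delta_\epsilon+o_P(1)$, and*
$$
\mathcal T_\epsilon=I_\epsilon^{-1/2}\Delta_\epsilon+o_P(1),\qquad 2[\ell_\epsilon(\hat\theta_\epsilon)-\ell_\epsilon(\theta_0)]=|\mathcal T_\epsilon|^2+o_P(1).
$$

*Proof.* The Burkholder–Davis–Gundy inequality gives $\mathbb E|\Delta_\epsilon(\theta)-\Delta_\epsilon(\theta')|^r\le C_r|\theta-\theta'|^r$ for every $r\ge2$. By Kolmogorov's criterion, the $\frac12$-Hölder norm of $\Delta_\epsilon(\cdot)$ on $\bar\Theta$ is $O_P(1)$. By the stochastic Fubini theorem, the left side of (3.1) equals
$$
u\cdot\int_0^1\Delta_\epsilon(\theta_0+t\sqrt\epsilon u)\,dt-\frac{J_\epsilon(\theta_0+\sqrt\epsilon u)}{2\epsilon}.
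$$
Taylor's formula now gives (3.1).

The same expression is at most $|u|\,O_P(1)-j_\epsilon|u|^2/2$, so its maximizer is $O_P(1)$. Since $I_\epsilon\ge j_\epsilon\mathrm{Id}$, this maximizer differs by $o_P(1)$ from the maximizer $I_\epsilon^{-1}\Delta_\epsilon$ of the quadratic in (3.1). The last two claims follow because $I_\epsilon(\cdot)$ is bounded and Lipschitz, uniformly in $\epsilon$. ∎

## 4. Limiting likelihood for locally periodic drifts

We first bound the dependence of the invariant measure on the drift, and then use the bound to average the likelihood.

### 4.1. Response of the invariant measure

**Theorem 4.1.** *Let $\sigma$ satisfy Condition 2.1(2). Let $\mu$ and $\mu'$ be the invariant measures of (2.1) for two admissible drifts $\beta$ and $\beta'$. Then, for all $\gamma\in(0,1]$,*
$$
\|\mu-\mu'\|\le C(K,d)\,\gamma^{-(d+1)/2}\log(2/\gamma)\,\|\beta-\beta'\|_\infty .
$$

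*Proof.* For $d=1$ the invariant density is proportional to
$$
\sigma^{-2}(y)\int_y^{y+1}\exp\Big\{-\frac2\gamma\int_y^z\beta\sigma^{-2}\Big\}dz .
$$
Its logarithm is $C/\gamma$-Lipschitz in $\beta$, which proves the claim.

Let $d\ge2$. Fix a Lipschitz field $v$ with $|\sigma^{-1}v|\le\sqrt\gamma$. Let $\mu_t$ and $P_t$ be the invariant measure and the time-one kernel for the drift $\beta+tv$. A dot denotes the derivative at $t=0$. Admissible drifts form a convex set, so it suffices to show that $\dot\mu$ exists and
$$
\|\dot\mu\|\le CN\log(2N). \tag{4.1}
$$

*Step 1: reduction to $N$ states.* Take $\tau=1$ and define the sets $E_j$ from $\beta$. Put $Q_t(y,\cdot)=P_t(y,\cdot)-\rho\nu_j$ for $y\in E_j$. By (2.2), the kernel $Q=Q_0$ has mass $1-\rho$ and satisfies $P/2\le Q\le P$.

By Girsanov's theorem, $P_t$ is differentiable in total variation, uniformly in $y$, and
$$
\dot P(y,\cdot)=\mathbb E_y[\zeta;\,Y_1\in\cdot\,],\qquad\zeta=\gamma^{-1/2}\int_0^1(\sigma^{-1}v)(Y_s)\cdot dW_s .
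$$
For small $t$ the measures $G_j(t)=\rho\sum_{k\ge0}\nu_jQ_t^k$ are therefore well defined, have total mass one, and are differentiable at $0$. The equation $\mu_t=\mu_tP_t$ becomes
$$
\mu_t=\sum_j\pi_j(t)G_j(t),\qquad\pi_j(t)=\mu_t(E_j). \tag{4.2}
$$
Hence $\pi(t)$ is stationary for the matrix $q_{ij}(t)=G_i(t)(E_j)$.

The map $\varphi_1$ and its inverse are $e^K$-Lipschitz, so $E_j$ has volume at least $(CN)^{-1}$. Lemma 2.2 then gives, at $t=0$,
$$
q_{ij}\ge\tfrac\rho2\,\nu_iP(E_j)\ge\exp\{-C-C\operatorname{dist}(\varphi_2(y_i),y_j)^2/\gamma\}. \tag{4.3}
$$
Thus $q(t)$ is a stochastic matrix with positive entries for small $t$.

*Step 2: derivatives of the entries.* Let $s(y,y')=\mathbb E_y[\,|\zeta|\mid Y_1=y']$. Then $|\dot P|(y,dy')\le2s(y,y')Q(y,dy')$. The quadratic variation of $\zeta$ is at most one, so there is $\lambda=\lambda(\rho)>0$ such that
$$
\int e^{\lambda s(y,y')}Q(y,dy')\le1-\rho+\mathbb E_y(e^{\lambda|\zeta|}-1)\le1-\rho/2 .
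$$

Give finite paths $(z_0,\dots,z_k)$, $k\ge0$, the probability law $\rho\,\nu_i(dz_0)\prod_{l=1}^kQ(z_{l-1},dz_l)$. The endpoint has law $G_i$. The sum $H=\sum_{l=1}^ks(z_{l-1},z_l)$ satisfies $\mathbb Ee^{\lambda H}\le\rho\sum_k(1-\rho/2)^k=2$. Differentiating the series for $G_i$ and applying Jensen's inequality conditionally on the endpoint lying in a Borel set $E$, we get
$$
|\dot G_i(E)|\le2\,\mathbb E[H;\,z_k\in E]\le\frac2\lambda\,G_i(E)\log\frac2{G_i(E)} .
$$
In particular,
$$
\|\dot G_i\|\le C,\qquad|\dot q_{ij}|\le Cq_{ij}\log(2/q_{ij}). \tag{4.4}
$$

*Step 3: an entropy bound.* Consider rooted spanning trees $\mathfrak t$ on $\{1,\dots,N\}$, with edges directed towards the root. Put
$$
w(\mathfrak t)=\prod_{(i\to j)\in\mathfrak t}q_{ij},\qquad\mathcal Z=\sum_{\mathfrak t} w(\mathfrak t),\qquad\mathfrak p=w/\mathcal Z .
$$
The tree formula [7, Chapter 6, Lemma 3.1] states that $\pi$ is the law of the root under $\mathfrak p$. By (4.4),
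$$
\sum_i|\dot\pi_i|\le2\sum_{\mathfrak t}\mathfrak p(\mathfrak t)\frac{|\dot w(\mathfrak t)|}{w(\mathfrak t)}\le C\Big(N+\sum_{\mathfrak t}\mathfrak p(\mathfrak t)\log\frac1{\mathfrak p(\mathfrak t)}+\log\frac1{\mathcal Z}\Big). \tag{4.5}
$$
There are at most $N^N$ trees, so the entropy of $\mathfrak p$ is at most $N\log N$.

*Step 4: a tree of large weight.* Start from $N$ trees with one vertex each. When $k\ge2$ trees remain, the smallest has at most $N/k$ vertices. Let $i$ be its root. By counting cubes, some vertex $j$ outside this tree satisfies
$$
\operatorname{dist}(\varphi_2(y_i),y_j)\le C(N/k)^{1/d}\sqrt\gamma .
$$
Add the edge $i\to j$, which leaves $k-1$ rooted trees. By (4.3) and $d\ge2$, the final tree $\mathfrak t$ satisfies
$$
\log\frac1{\mathcal Z}\le\log\frac1{w(\mathfrak t)}\le C\sum_{k=2}^N(N/k)^{2/d}\le CN\log N .
$$
Together with (4.2), (4.4) and (4.5), this proves (4.1). ∎

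### 4.2. Averaging and local asymptotic normality

Let $\mu_x$ be the invariant measure of (2.1) with $\beta=\beta_{\theta_0}(x,\cdot)$, at the actual temperature $\gamma$. Write $\bar f(x)=\int f(x,y)\mu_x(dy)$. Define the deterministic, $\epsilon$-dependent quantities
$$
\bar X_t=x_0+\int_0^t\bar\beta_{\theta_0}(\bar X_s)\,ds,\qquad\bar I_\epsilon=\int_0^T\overline{S_{\theta_0}^TS_{\theta_0}}(\bar X_t)\,dt .
$$
We do not assume that they converge.

**Theorem 4.2.** *Assume Condition 2.1 and (1.2). Then, for small $\epsilon$,*
$$
\mathbb E\sup_{t\le T}|X_t-\bar X_t|+\mathbb E|I_\epsilon-\bar I_\epsilon|\le\delta^{1/9}.
$$
*If Condition 3.1 also holds, the model is locally asymptotically normal at $\theta_0$ along every sequence on which $\bar I_\epsilon$ converges. Moreover,*
$$
\mathcal T_\epsilon\Rightarrow\mathcal N(0,\mathrm{Id}),\qquad 2[\ell_\epsilon(\hat\theta_\epsilon)-\ell_\epsilon(\theta_0)]\Rightarrow\chi^2_p . \tag{4.6}
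$$

*Proof.* Let $f(x,y)$ be periodic in $y$, and bounded and Lipschitz uniformly in $\epsilon$. By Theorem 4.1, $\bar f$ is $C\Lambda$-Lipschitz, where $\Lambda=\Lambda(\gamma)$. Put
$$
R_f=\sup_{t\le T}\Big|\int_0^t[f(X_s,X_s/\delta)-\bar f(X_s)]\,ds\Big| .
$$

Cut $[0,T]$ into blocks of length $\delta^{3/4}$, which is $h=\delta^{-1/4}$ in fast time. On a block that starts at $x$, we have $\mathbb E|X_t-x|^2\le C\delta^{3/2}$, because $\epsilon\le\delta$. By Girsanov's theorem, the law of $Y$ on this block has relative entropy at most $C\delta^{5/4}/\gamma$ with respect to the process frozen at $x$. By Pinsker's inequality, the two laws are within $C\delta^{5/8}\gamma^{-1/2}$ in total variation.

For the frozen process, the second bound in (2.2) shows that the law at time $s$ is within $2(1-e^{-C/\gamma})^{\lfloor s\rfloor}$ of $\mu_x$. So, from any starting point,
$$
\mathbb E\Big|\frac1h\int_0^hf(x,Y_s)\,ds-\bar f(x)\Big|^2\le\frac{Ce^{C/\gamma}}h .
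$$
Replacing $x$ by $X_t$ in $f$ and $\bar f$ costs $C\Lambda\delta^{3/4}$ per unit time, and an incomplete block costs $C\delta^{3/4}$. Summing over blocks gives
$$
\mathbb ER_f\le C\big(\delta^{1/8}e^{C/\gamma}+\delta^{5/8}\gamma^{-1/2}+\Lambda\delta^{3/4}\big)\le\delta^{1/8-o(1)},
$$
since $1/\gamma\le C\Lambda=o(\log1/\delta)$.

Gronwall's inequality yields
$$
\mathbb E\sup_{t\le T}|X_t-\bar X_t|\le(\mathbb ER_{\beta_{\theta_0}}+C\sqrt\epsilon)\,e^{C\Lambda T}\le\delta^{1/8-o(1)} .
$$
For $f=S_{\theta_0}^TS_{\theta_0}$ we have $|I_\epsilon-\bar I_\epsilon|\le R_f+C\Lambda\sup_t|X_t-\bar X_t|$. This proves the first claim.

Since $I_\epsilon$ is bounded, $\mathbb E\exp(iu\cdot\Delta_\epsilon+u\cdot I_\epsilon u/2)=1$. Along a sequence with $\bar I_\epsilon\to I$, it follows that $\Delta_\epsilon\Rightarrow\mathcal N(0,I)$. Condition 3.1 makes $I$ positive definite. Lemma 3.2 gives local asymptotic normality and (4.6) along this sequence. Every sequence has such a subsequence, so (4.6) holds in general. ∎

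## 5. Central limit theorem for periodic drifts

When $\epsilon=\delta^a$ with $a>1$, the observed information may remain random in the limit. The issue is then whether the score is asymptotically normal *given* the information.

Let $Z\sim\mathcal N(0,\mathrm{Id})$ be independent of everything else. Let $\mathcal D$ be the set of smooth, compactly supported functions of a vector in $\mathbb R^p$ and a symmetric $p\times p$ matrix.

**Theorem 5.1.** *Assume Condition 2.1, and let $\beta_\theta$ be independent of $x$.*

*(i) For every $F\in\mathcal D$,*
$$
\big|\mathbb EF(\Delta_\epsilon,I_\epsilon)-\mathbb EF(I_\epsilon^{1/2}Z,I_\epsilon)\big|\le C_F\,(\delta^{d+1}/\epsilon^d)^{1/8}.
$$

*(ii) If $\epsilon/\delta^{1+1/d}\to\infty$ and Condition 3.1 holds, then (4.6) holds. The model is locally asymptotically mixed normal at $\theta_0$, in the sense of [12], along every sequence on which $I_\epsilon$ converges in law.*

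*(iii) If the condition number of $I_\epsilon$ is bounded in probability and $(\epsilon^d/\delta^{d+1})\operatorname{tr}I_\epsilon\to\infty$ in probability, then $I_\epsilon^{-1/2}\Delta_\epsilon\Rightarrow\mathcal N(0,\mathrm{Id})$.*

Part (iii) allows the information to degenerate. If the drift is affine in $\theta$, then $I_\epsilon^{-1/2}\Delta_\epsilon$ is exactly the studentized error of the unconstrained MLE.

The theorem follows from a lemma on Markov chains that involves no irreducibility or mixing.

**Lemma 5.2.** *Let $(Y_k,\xi_k,a_k)$ be an adapted sequence, where $\xi_k\in\mathbb R^p$ and $a_k$ is a nonnegative definite $p\times p$ matrix. Assume that the conditional law of $(Y_{k+1},\xi_{k+1},a_{k+1})$ given the past depends only on $Y_k$, and not on $k$. Assume that, for every starting point $y$,*
$$
\mathbb E_y\xi_1=0,\quad\mathbb E_y\xi_1\xi_1^T=\mathbb E_ya_1,\quad\operatorname{tr}a_1\le K_1,\quad\mathbb E_y|\xi_1|^4\le K_1\mathbb E_y\operatorname{tr}a_1. \tag{5.1}
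$$
*Assume also that there are a partition $E_1,\dots,E_N$ of the state space and probability measures $\nu_j$ such that $\mathbb P_y(Y_1\in\cdot)\ge\rho\nu_j$ for $y\in E_j$.*

*Put $M_n=\sum_{k=1}^n\xi_k$ and $A_n=\sum_{k=1}^na_k$. Then, for all $F\in\mathcal D$, $n\ge1$, $B\ge1$ and $y$,*
$$
\Big|\mathbb E_yF\Big(\frac{M_n}{\sqrt B},\frac{A_n}B\Big)-\mathbb E_yF\Big(\frac{A_n^{1/2}Z}{\sqrt B},\frac{A_n}B\Big)\Big|\le C(F,K_1,\rho)\Big(\frac{N^2}B\Big)^{1/8}.
$$

The proof is in the Appendix. Its idea is that the conditional expectation of a function of the future information nearly always lies close to one of $N$ levels. Such a martingale cannot move by many small steps, and so it cannot be correlated with the score.

*Proof of Theorem 5.1.* Let $n=\lceil T/\delta\rceil$ and $\tau=T/(n\delta)\in[1/2,1]$. Sample the fast process on $\mathbb T^d$ at the times $k\tau$. Let $\xi_k$ and $a_k$ be the increments of $\int S_{\theta_0}^TdW$ and $\int S_{\theta_0}^TS_{\theta_0}ds$ over the $k$-th step, in fast time. Then $M_n=\delta^{-1/2}\Delta_\epsilon$ and $A_n=\delta^{-1}I_\epsilon$. Itô's isometry and the Burkholder–Davis–Gundy inequality give (5.1). The minorization is (2.2), with $N^2\le4^d\gamma^{-d}$. Taking $B=1/\delta$ proves (i).

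In (ii), the pairs $(\Delta_\epsilon,I_\epsilon)$ are tight. By (i), each limit point has the form $(I^{1/2}Z,I)$ with $Z$ independent of $I$. By Condition 3.1, $I$ is almost surely invertible. Lemma 3.2 completes the proof of (ii).

For (iii), choose $0\le\eta\in C_c^\infty(0,\infty)$ such that $\sum_{j\ge0}\eta(2^{-j}t)\le1$, with equality for $t\ge1$. Let $0\le\chi\le1$ be smooth with compact support in the positive definite matrices, and let $h\in C_c^\infty(\mathbb R^p)$. Apply Lemma 5.2 to
$$
F(m,a)=h(a^{-1/2}m)\,\eta(\operatorname{tr}a)\,\chi(a/\operatorname{tr}a)
$$
with $B=2^jRN^2$, where $R\ge1$, and sum over $j\ge0$. This gives
$$
\big|\mathbb E\big[\big(h(I_\epsilon^{-1/2}\Delta_\epsilon)-\mathbb Eh(Z)\big)\,\Omega\big]\big|\le C_FR^{-1/8}.
$$
Here $0\le\Omega\le1$, and $\Omega=\chi(I_\epsilon/\operatorname{tr}I_\epsilon)$ on the event $\{\operatorname{tr}A_n\ge RN^2\}$, whose probability tends to one. Let $\epsilon\to0$, then $R\to\infty$, then $\chi\uparrow1$. ∎

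## 6. Langevin equations with a geared potential

We now show that the thresholds cannot be improved. In this section $\sigma=\mathrm{Id}$, $b_\theta=0$ and $\gamma\to0$. Set
$$
m=\Big\lfloor\frac{\gamma^{-1/2}}{\log(1/\gamma)}\Big\rfloor,\qquad\alpha=\frac2{\gamma m^2}\sim2\log^2(1/\gamma),\qquad u_i=y_{i+1}-my_i\quad(1\le i<d),
$$
where $y_i$ now denotes a coordinate of $y$, and let
$$
U_m(y)=m^{-2}\sum_{i<d}(1-\cos2\pi u_i).
$$
Then $|\nabla U_m|\le C/m$ and $|\nabla^2U_m|\le C$. This potential couples the coordinates like a train of gears. Its valley is a closed line with direction $\mathbf k=(1,m,\dots,m^{d-1})$ and length about $m^{d-1}$.

We write $[t]_r$ for the truncation of $t$ to $[-r,r]$. We fix a smooth $1$-periodic function $\omega$ with $\omega(t)=t$ for $|t|\le1/4$.

### 6.1. The polynomial threshold

For a standard Brownian motion $\widehat W$, the Dickey–Fuller variable [6] is
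$$
\mathrm{DF}=\int_0^1\widehat W\,d\widehat W\Big/\Big(\int_0^1\widehat W^2dt\Big)^{1/2}.
$$
It is negative with probability $\mathbb P(|\widehat W_1|<1)\approx0.68$.

**Theorem 6.1.** *Let $d\ge1$, $p=1$ and $T=1$.*

*(i) There are $x$-independent drifts satisfying Conditions 2.1 and 3.1, and scales with $\epsilon^d/\delta^{d+1}\asymp(\log1/\gamma)^{-2(d-1)}$, for which $\mathcal T_\epsilon$ converges to a law other than $\mathcal N(0,1)$.*

*(ii) There is a single $x$-independent drift, affine in $\theta$ and satisfying Condition 2.1, with the following property. Along a sequence of scales and starting points with $\epsilon=\delta^{1+1/d+o(1)}$, we have $I_\epsilon=\delta^{o_P(1)}$ and $I_\epsilon^{-1/2}\Delta_\epsilon\Rightarrow\mathrm{DF}$.*

By Theorem 5.1(iii), the behaviour in (ii) is impossible when $\epsilon\ge\delta^a$ with $a<1+1/d$.

*Proof.* (i) Fix $\lambda>0$ and take
$$
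c_\theta(y)=-\nabla U_m(y)+\theta\sin(2\pi y_1)e_d,\qquad\theta_0=0,\qquad x_0=0,\qquad\delta=\frac{\gamma}{\lambda^2|\mathbf k|^2}.
$$
Then $\epsilon^d/\delta^{d+1}=\gamma^d/\delta\sim\lambda^2(\gamma m^2)^{d-1}$, as required.

In fast time, $u_i(Y_s)$ has drift $-2\pi\sin2\pi u_i+O(1/m)$ and variance rate at most $4/\alpha$. On $|u_i|\le1/4$, the generator therefore maps $e^{\alpha u_i^2}$ to at most $(C-\alpha u_i^2)e^{\alpha u_i^2}$, which is bounded above by a constant. By optional stopping, some $|u_i|$ reaches $1/4$ before fast time $1/\delta$ with probability at most $C\delta^{-1}e^{-\alpha/16}\to0$.

If all $|u_i|\le1/4$, then $y_1=\mathbf k\cdot y/|\mathbf k|^2+O(1/m)$. Also $\mathbf k\cdot\nabla U_m=0$ and $\sqrt\epsilon/\delta=\lambda|\mathbf k|$. So, with probability tending to one,
$$
\sup_{t\le1}|X^1_t/\delta-\lambda\widehat W_t|\le C/m,\qquad\widehat W=\mathbf k\cdot W/|\mathbf k|. \tag{6.1}
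$$
Since $\mathbf k/|\mathbf k|\to e_d$, it follows that
$$
(\Delta_\epsilon,I_\epsilon)\Rightarrow\Big(\int_0^1\sin(2\pi\lambda\widehat W)\,d\widehat W,\ \int_0^1\sin^2(2\pi\lambda\widehat W)\,dt\Big).
$$
Here $j_\epsilon=I_\epsilon$, so Condition 3.1 holds, and Lemma 3.2 identifies the limit of $\mathcal T_\epsilon$. This limit tends to $\mathrm{DF}$ as $\lambda\to0$. It is therefore not standard normal for small fixed $\lambda$.

(ii) Let $\gamma_n=\exp(-2^n)$, $\lambda_n=4^{-n}$ and $t_n=2^{-n}$, and define $m_n,\delta_n$ as in (i). Then $\delta_n=\gamma_n^{d+o(1)}$. Let $\chi_n$ equal one within $t_n/8$ of $t_n$, vanish beyond distance $t_n/4$, and be linear in between. For $y_1\in[0,1)$ and a large $n_0$, set
$$
c_\theta(y)=\sum_{n\ge n_0}\chi_n(y_1)\big[-\nabla U_{m_n}(y-t_ne_1)+\theta(y_1-t_n)e_d\big],
$$
and extend periodically. The terms have disjoint supports. Since $m_n\ge2^n$, they also have a common Lipschitz constant.

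Take $\theta_0=0$ and $x_0=\delta_nt_ne_1$. Until it leaves $\{\chi_n=1\}$, the process is a translate of the one in (i). Since $1/m_n\ll\lambda_n\ll t_n$, estimate (6.1) shows that it stays in this set with probability tending to one, and that $(X^1/\delta_n-t_n)/\lambda_n-\widehat W\to0$ uniformly in probability. Hence $(\Delta_\epsilon/\lambda_n,I_\epsilon/\lambda_n^2)\Rightarrow(\int_0^1\widehat Wd\widehat W,\int_0^1\widehat W^2dt)$. ∎

### 6.2. The logarithmic threshold

**Theorem 6.2.** *Let $d\ge2$.*

*(i) For small $\gamma$ and a suitable fixed $K$, the best Lipschitz constant in Theorem 4.1 is at least $C^{-1}\gamma^{-(d+1)/2}(\log1/\gamma)^{-(d-1)}$.*

*(ii) If $\gamma\to0$ and $\log(1/\delta)=o\big(\gamma^{-(d+1)/2}(\log1/\gamma)^{-(d-1)}\big)$, there are coefficients satisfying Condition 2.1 for which $X_T-\bar X_T$ does not tend to zero in probability.*

The example has two regions that carry the particle in opposite directions, joined by long geared valleys. A tiny force along the valleys decides which region is favoured.

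Fix smooth functions $\chi,g,h$ on $\mathbb T$ as follows.

- $0\le\chi\le1$, with $\chi=1$ on $[\frac18,\frac38]\cup[\frac58,\frac78]$ and $\chi=0$ within $\frac1{16}$ of $0$ and of $\frac12$.
- $|g|\le1$, with $g=1$ on $[-\frac3{16},\frac3{16}]$ and $g=-1$ on $[\frac5{16},\frac{11}{16}]$.
- $h(t)=h_0(t)-h_0(t-\frac12)$, where $h_0$ is a probability density supported in $(-\frac1{16},\frac1{16})$.

Let $r_a$ be the probability density on $\mathbb T$ proportional to $e^{-a(1-\cos2\pi u)}$. Put
$$
q(y)=\prod_{i<d}r_{\alpha\chi(y_1)}(u_i),\qquad\vartheta(y)=y_1+\sum_{i<d}m^{-i}\omega(u_i),\qquad x_*=\gamma m^{-(d-1)} .
$$
For $z\in[-1,1]$, define
$$
\beta^z(y)=\tfrac\gamma2\nabla\log q(y)+h(y_1)e_d+z\,x_*\,g'(\vartheta(y))\,e_d .
$$
The function $\frac\gamma2\log q$ equals $-\chi(y_1)U_m$ plus a function of $y_1$ whose first two derivatives are $O(\gamma\alpha)$ and $O(\gamma\alpha^2)$. Also $|\nabla\vartheta|\le C$. So the drifts $\beta^z$ are admissible for a fixed $K$. Let $\mu^z$ be their invariant measures.

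**Lemma 6.3.** *For small $\gamma$ and all $z\in[-1,1]$, we have $z\int\beta^z\cdot e_d\,d\mu^z\ge z^2/2$.*

This lemma is proved in the Appendix.

*Proof of Theorem 6.2.* Note that $x_*\sim\gamma^{(d+1)/2}(\log1/\gamma)^{d-1}$. The drifts $\beta^1$ and $\beta^{-1}$ differ by at most $Cx_*$, while their mean velocities differ by at least one. Hence $\|\mu^1-\mu^{-1}\|\ge C^{-1}$, which proves (i).

For (ii), take $x_0=0$ and consider the two drifts
$$
c^\pm(x,y)=\beta^{z}(y),\qquad z=\big[(x_d\pm\epsilon)/x_*\big]_1 .
$$
They satisfy Condition 2.1, because $zx_*$ is $1$-Lipschitz in $x$. For $c^+$, Lemma 6.3 shows that $v=\bar X^d+\epsilon$ obeys $\dot v\ge\frac12\min(v/x_*,1)$. It reaches $x_*$ by time $2x_*\log(1/\epsilon)=o(1)$, and so $\bar X^d_T\ge T/2-o(1)$. In the same way, $\bar X^d_T\le-T/2+o(1)$ for $c^-$.

On the other hand, $|c^+-c^-|\le C\epsilon$. By Girsanov's theorem the two laws of $X$ have relative entropy $O(\epsilon)$, so their total variation distance tends to zero. Thus $X_T-\bar X_T$ cannot tend to zero in probability for both drifts. ∎

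### 6.3. Feedback through the slow variable

**Proposition 6.4.** *Let $d\ge3$, $p=1$, $T=2$, and $\epsilon=\delta^a$ with $1<a<2$. There are $x$-dependent drifts satisfying Conditions 2.1 and 3.1 for which $\mathcal T_\epsilon$ converges to a law with nonzero mean.*

*Proof.* Let $\kappa=(\log1/\delta)^{-3}$ and $\psi(t)=\min\{(t-1)_+,1\}$. Take $\theta_0=0$, $x_0=0$ and
$$
c^1_\theta=-\kappa\,\omega(y_1)+\psi(x_3)[x_2]_{\kappa/8}+\theta\big(1+[x_2]_{1/2}\big),\qquad c^2_\theta=\omega(y_1),\qquad c^3_\theta=1,
$$
with all other components zero. Both conditions hold.

On $\frac3{16}\le|y_1|\le\frac14$, the drift of $Y^1$ points inwards and has modulus at least $\kappa/16$. Apply optional stopping to $\cosh(\lambda Y^1)$ with $\lambda=\kappa/(16\gamma)$. It shows that $|Y^1|$ reaches $1/4$ during the observation with probability at most $C\lambda\delta^{-1}e^{-\lambda/16}\to0$.

Outside this event, $R=X^2+X^1/\kappa$ satisfies $|R-X^2|\le\delta/\kappa$ and
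$$
dR_t=\kappa^{-1}\psi(X^3_t)[X^2_t]_{\kappa/8}\,dt+\kappa^{-1}\sqrt\epsilon\,(dW^1_t+\kappa\,dW^2_t).
$$
Put $G_t=\kappa^{-1}\int_0^t\psi(X^3_s)ds$, so that $G_t=(t-1)_+^2/(2\kappa)+o_P(1)$ uniformly. Until $|R|$ reaches $\kappa/16$, the truncation is inactive. Variation of constants and $\delta/(\kappa\sqrt\epsilon)\to0$ give, uniformly up to that time,
$$
R_t=\kappa^{-1}\sqrt\epsilon\,e^{G_t}\big(W^1_{t\wedge1}+o_P(1)\big).
$$
So $|R|$ reaches $\kappa/16$ at time $1+o_P(1)$. With probability tending to one, its sign is then $\varsigma=\operatorname{sign}W^1_1$.

The noise in $R$ is $o_P(\kappa)$. While $|R|\ge\kappa/32$, its drift points outwards and has modulus at least $\psi(X^3)/64$. Hence, with probability tending to one, $R$ keeps its sign and the truncation is active on $[t,2]$, for each fixed $t>1$. Therefore $X^2_t\to\varsigma(t-1)_+^2/16$ uniformly in probability.

Let $i_\pm=1+\int_0^1(1\pm s^2/16)^2ds$. By Lemma 3.2,
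$$
\mathcal T_\epsilon\Rightarrow i_\varsigma^{-1/2}\Big(W^1_1+\int_1^2\big(1+\varsigma(t-1)^2/16\big)\,dW^1_t\Big).
$$
The limit has mean $\frac12\mathbb E|W^1_1|\,(i_+^{-1/2}-i_-^{-1/2})<0$. ∎

## 7. Conclusions

In Regime 3, unique ergodicity of the fast flow can be replaced by a condition on the scales alone. Averaging holds down to a temperature that is a power of $1/\log(1/\delta)$. For periodic drifts, the usual confidence regions remain valid down to a temperature that is a power of $\delta$. In both cases the worst landscapes are long narrow valleys, and the depth of the wells plays no role in the exponent.

We have not treated diffusion coefficients that depend on the slow variable. For locally periodic drifts, Theorem 6.2 locates the failure of averaging, but we have not located the exact scale at which normality of $\mathcal T_\epsilon$ first fails. For $d\ge3$ it lies between (1.2) and the power scales of Proposition 6.4.

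## Appendix

*Proof of Lemma 5.2.* Fix $u\in\mathbb R^p$ and a symmetric matrix $\Gamma$, and put $L=1+|u|^2+|\Gamma|$. Define
$$
h_k=e^{(i\operatorname{tr}(\Gamma a_k)-\operatorname{tr}a_k)/B},\qquad f_k=h_ke^{iu\cdot\xi_k/\sqrt B},\qquad g_k=h_ke^{-u\cdot a_ku/(2B)} .
$$
The Fourier transform of $e^{\operatorname{tr}a}F(m,a)$ decays faster than any power. By Fourier inversion, it is enough to prove
$$
\big|\mathbb E\,f_1\cdots f_n-\mathbb E\,g_1\cdots g_n\big|\le CL^2(N^2/B)^{1/8}. \tag{A.1}
$$
Below, $\mathbb E_k$ is conditional expectation at time $k$, and sums over $k$ run from $0$ to $n-1$.

*Step 1: weights.* Let $w_k=e^{-\operatorname{tr}A_k/B}=|f_1\cdots f_k|$, $s_k=\mathbb E_k\operatorname{tr}a_{k+1}$ and $\eta_k=|\xi_{k+1}|+\operatorname{tr}a_{k+1}$. Since $\operatorname{tr}a_{k+1}/B\le K_1$, we have $w_k\operatorname{tr}a_{k+1}\le CB(w_k-w_{k+1})$. By (5.1), $\mathbb E_k(\eta_k^2+\eta_k^4)\le Cs_k$. Therefore
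$$
\sum_k\mathbb E\,w_k(s_k+\eta_k^2+\eta_k^4)\le CB. \tag{A.2}
$$

Both $|h_k-1|$ and $|g_k-1|$ are at most $L\operatorname{tr}a_k/B$. Taylor's formula and the two identities in (5.1) give
$$
|f_{k+1}-g_{k+1}|\le LB^{-1/2}\eta_k,\qquad|\mathbb E_k(f_{k+1}-g_{k+1})|\le CL^2B^{-3/2}s_k. \tag{A.3}
$$

*Step 2: telescoping.* Let $v_l(y)=\mathbb E_y\,g_1\cdots g_l$, with $v_0=1$. Then $|v_l|\le1$. Since $|g_1\cdots g_l|\le w_l$, estimate (A.2) gives
$$
\sum_{l<n}|v_{l+1}(y)-v_l(y)|\le CL\quad\text{for every }y. \tag{A.4}
$$

Put $V_k=v_{n-k}(Y_k)$. By the Markov property, $V_k=\mathbb E_k[g_{k+1}V_{k+1}]$. So the difference in (A.1) equals
$$
\sum_k\mathbb E\big[f_1\cdots f_k\,(f_{k+1}-g_{k+1})V_{k+1}\big].
$$
Split $V_{k+1}$ into $\mathbb E_kV_{k+1}$ and the remainder. By (A.2) and (A.3), the modulus of the sum is at most
$$
CL^2B^{-1/2}+LB^{-1/2}\sum_k\mathbb E\,w_k\eta_k|V_{k+1}-\mathbb E_kV_{k+1}| .
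$$
Let $U_k=\operatorname{Re}V_k$, $\bar U_k=\mathbb E_kU_{k+1}$ and $D_k=U_{k+1}-\bar U_k$. The imaginary part is treated in the same way, so it remains to show that
$$
\sum_k\mathbb E\,w_k\eta_k|D_k|\le CL\,N^{1/4}B^{3/8}. \tag{A.5}
$$

*Step 3: a local time bound.* Define the deterministic levels $z_{j,k}=\nu_j(\operatorname{Re}v_{n-k})\in[-1,1]$. By (A.4), $\sum_k|z_{j,k+1}-z_{j,k}|\le CL$. Also $|\bar U_k-U_k|\le\mathbb E_k|g_{k+1}-1|\le Ls_k/B$.

Let $\psi$ be convex and $C^1$, with $0\le\psi\le2$ and $|\psi'|\le1$ on $[-2,2]$. For fixed $j$, put
$$
x_k=\bar U_k-z_{j,k+1},\qquad\psi_k=\psi(U_k-z_{j,k}),\qquad R_k=\psi(x_k+D_k)-\psi(x_k)-\psi'(x_k)D_k\ge0 .
$$
Then
$$
\mathbb E_kR_k\le\mathbb E_k\psi_{k+1}-\psi_k+Ls_k/B+|z_{j,k+1}-z_{j,k}| .
$$
Since $w_k$ decreases from one, summation by parts gives $\sum_kw_k(\psi_{k+1}-\psi_k)\le4$. Hence $\sum_k\mathbb E\,w_kR_k\le CL$.

We use this bound twice. The choice $\psi(x)=x^2/4$ gives
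$$
\sum_k\mathbb E\,w_kD_k^2\le CL. \tag{A.6}
$$
Next, for $r>0$, take $\psi(0)=\psi'(0)=0$ and $\psi''=(2r)^{-1}\mathbf 1_{[-2r,2r]}$. Then $R_k=D_k^2/(4r)$ whenever $|x_k|\le r$ and $|D_k|\le r$. Summing over $j$, we obtain
$$
\sum_k\mathbb E\,w_kD_k^2\mathbf 1_{\mathcal G_k}\le CLNr,\qquad\mathcal G_k=\Big\{|D_k|\le r,\ \min_j|\bar U_k-z_{j,k+1}|\le r\Big\}. \tag{A.7}
$$

*Step 4: the minorization.* If $Y_k\in E_j$, the minorization and Jensen's inequality give $\mathbb E_kD_k^2\ge\rho\,(z_{j,k+1}-\bar U_k)^2$. Together with Chebyshev's inequality, this shows that $\mathbb E_k\mathbf 1_{\mathcal G_k^c}\le(1+\rho^{-1})r^{-2}\mathbb E_kD_k^2$. By (A.6),
$$
\sum_k\mathbb E\,w_k\mathbf 1_{\mathcal G_k^c}\le CLr^{-2}. \tag{A.8}
$$

On $\mathcal G_k$, apply the Cauchy–Schwarz inequality with (A.2) and (A.7). On $\mathcal G_k^c$, apply Hölder's inequality with exponents $4,2,4$ and use (A.2), (A.6) and (A.8). This yields
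$$
\sum_k\mathbb E\,w_k\eta_k|D_k|\le CL\big[(BNr)^{1/2}+B^{1/4}r^{-1/2}\big].
$$
The choice $r=N^{-1/2}B^{-1/4}$ gives (A.5). ∎

*Proof of Lemma 6.3.* We compare $\mu^z$ with the probability density $q_z$ proportional to $q\,e^{2zg(\vartheta)}$. Here each $u_i$ is read modulo one, in $[-\frac12,\frac12]$.

*Step 1: the comparison drift.* Put $\tilde\beta=\frac\gamma2\nabla\log q_z+h(y_1)e_d$. Near the support of $h$ we have $q=1$ and $g(\vartheta)=\pm1$. So $\operatorname{div}(q_zhe_d)=0$, and
$$
z\int\tilde\beta\cdot e_d\,q_z\,dy=\frac{z(e^{2z}-e^{-2z})}{\int q\,e^{2zg(\vartheta)}dy}\ge4e^{-2}z^2. \tag{A.9}
$$
Where all $|u_i|\le1/4$, the sum defining $\nabla\vartheta$ telescopes to $m^{-(d-1)}e_d$. Also $g'(\vartheta)\ne0$ implies $\chi(y_1)=1$ for large $m$. Hence $v=\beta^z-\tilde\beta$ satisfies
$$
|v|\le C\gamma|z|\,\mathbf 1_{\mathcal W},\qquad\mathcal W=\{\chi(y_1)=1,\ \max_i|u_i|>1/4\}.
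$$

*Step 2: the set $\mathcal W$ has small mass.* Fix $i<d$. Let $\Psi=\frac\alpha2\chi(y_1)(1-\cos2\pi u_i)$ and $\mathcal L=\beta^z\cdot\nabla+\frac\gamma2\Delta$. We have $|\nabla u_i|^2=1+m^2$, $|\nabla u_i\cdot\nabla u_j|\le m$ for $j\ne i$, and $h\nabla\Psi=0$. A direct computation then gives
$$
e^{-\Psi}\mathcal Le^\Psi=\pi^2\chi\,\big(2\cos2\pi u_i-\alpha\chi\sin^22\pi u_i\big)+O(\alpha/m).
$$
Where $\Psi\ge3$, we have $\chi\ge3/\alpha$ and $\alpha\chi\sin^22\pi u_i\ge6(1+\cos2\pi u_i)$. There the bracket is at most $-2$, and the right side is at most $-1/\alpha$.

Thus $\mathcal Le^\Psi\le C-e^\Psi/\alpha$ everywhere, and so $\int e^\Psi d\mu^z\le C\alpha$. It follows that $\mu^z(\mathcal W)\le C\alpha e^{-\alpha/2}$, which is smaller than any power of $\gamma$.

*Step 3: a Poincaré inequality.* The map $y\mapsto(y_1,u)$ is a volume-preserving automorphism of $\mathbb T^d$. Under $q$, the coordinate $y_1$ is uniform and the $u_i$ are conditionally independent. Each $r_a$ decreases in $|u|$, so $\int|F-F(0)|^2r_a\le\int|F'|^2r_a$. By tensorization,
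$$
\operatorname{Var}(F\mid y_1)\le\mathbb E[\,|\nabla_uF|^2\mid y_1].
$$
In the coordinates $(y_1,u)$ we have $|\partial_{y_1}\log q|\le C\alpha$, and hence
$$
|\partial_{y_1}\mathbb E[F\mid y_1]|\le\mathbb E[\,|\partial_{y_1}F|\mid y_1]+C\alpha\operatorname{Var}(F\mid y_1)^{1/2}.
$$
Combine these two bounds with the Poincaré inequality on the circle, and return to the coordinates $y$. Since $e^{-4}\le q_z/q\le e^4$, we obtain
$$
\operatorname{Var}_{q_z}F\le C\alpha^2m^{2d}\int|\nabla F|^2q_z\,dy. \tag{A.10}
$$

*Step 4: comparison.* We use a Fisher information estimate of the kind found in [4]. Write $d\mu^z=fq_z\,dy$, with $f$ smooth and positive. The stationary equation is
$$
\tfrac\gamma2\operatorname{div}(q_z\nabla f)=\operatorname{div}\big((he_d+v)fq_z\big).
$$
Multiply by $\log f$ and integrate. The term with $h$ vanishes, which leaves $\frac\gamma2\int|\nabla\log f|^2d\mu^z=\int v\cdot\nabla\log f\,d\mu^z$. By the Cauchy–Schwarz inequality,
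$$
\int|\nabla\sqrt f|^2q_z\,dy\le\gamma^{-2}\int|v|^2d\mu^z\le Cz^2\mu^z(\mathcal W).
$$
By (A.10) and Step 2,
$$
\int|f-1|\,q_z\,dy\le C\big(\operatorname{Var}_{q_z}\sqrt f\big)^{1/2}=o(1)\,|z|,
$$
uniformly in $z$. Since $|v|\le C\gamma|z|$, we conclude that $\int\beta^zd\mu^z=\int\tilde\beta q_z\,dy+o(1)|z|$. The lemma follows from (A.9), because $4e^{-2}>1/2$. ∎
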